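\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{proposition}[global]{Proposition}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}

\begin{document}

\title{The isomorphism problem for\\ temporal attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Two theories of temporal attribute implications are definitionally
  equivalent if their lattices of models are isomorphic by a map which
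  commutes with time shifts. We prove that for finite theories over integer
  time this relation is decidable. It is EXPSPACE-complete if time points are
  written in binary and PSPACE-complete if they are written in unary. This
  solves the isomorphism problem for finitely presented semilattices with zero
  and one automorphism. The proof rests on a description of all generating
  sets of such a semilattice. The description also shows that deleting
  definable attributes in any order gives the least possible number of
  attributes, and that the automorphism group is finitely generated and
  virtually abelian. In contrast, the embedding problem is undecidable: there
  is a fixed finite theory for which no algorithm decides whether it has a
  faithful interpretation in a given finite theory.
\end{abstract}

\section{Introduction}
A set of if-then rules is written in some vocabulary of attributes, and the
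vocabulary is partly a matter of choice. A conjunction of attributes can be
given a name, and an attribute definable from the others can be dropped. For
classic attribute implications, the effect of this choice is well
understood~\cite{GW,Wild}. Once the definable attributes are dropped, the
remaining ones correspond to the join-irreducible elements of the lattice of
models, so they are unique up to renaming. A finite search through renamings
therefore decides whether two theories describe the same lattice.

Triska and Vychodil~\cite{TV} introduced a temporal version of the rules. Their
formulas have the form
\[
  \{y_1^{i_1},\ldots,y_m^{i_m}\}\imp\{z_1^{j_1},\ldots,z_n^{j_n}\},
\]
where the superscripts are integer offsets from the present moment and the
dependency is required to hold at every moment. They proved that the model
classes are the algebraic closure systems closed under time shifts, and that
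entailment from finite theories is decidable in exponential space. The present
paper is about the classification of these closure systems. Given two finite
theories, can we tell whether they describe the same system in different
vocabularies? In algebraic terms, a finite theory is a finite presentation of a
semilattice with an automorphism. Entailment is the word problem, and our
question is the isomorphism problem.

The classic argument does not survive the addition of time. Consider
\begin{equation}\label{eq:ex}
  \{x^0\}\eqv\{x^1,y^0,z^0\},
\end{equation}
where $\eqv$ abbreviates two implications. Here $x$ guarantees that $y$ and $z$
hold from now on. It cannot be dropped, although it is a conjunction of
strictly weaker statements. For every $n\geq1$, it can be traded for the
conjunction of $y^0,\ldots,y^{n-1},x^n$, and after moving the clock of $z$ by
$n$ we obtain the same theory again. Thus, reduced vocabularies are not unique
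even up to shifts, and the translations between two fixed theories can be
arbitrarily large.

We obtain three results about finite theories. First, we describe all the
vocabularies in which a theory can be written (Theorem~\ref{th:gen}). It
follows that all reduced vocabularies have the same size, and that the group of
symmetries of a theory is finitely generated and virtually abelian. Second, we
prove that definitional equivalence is decidable, and that it is complete for
EXPSPACE or PSPACE according to whether time points are binary or unary
(Theorem~\ref{th:main}). Third, we prove that it is undecidable whether one
theory can be faithfully translated \emph{into} another, even if the first
theory is fixed (Theorem~\ref{th:undec}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes the notions. Section~\ref{sec:gen} contains the structure theory. The
decision procedure and the matching lower bounds are in Section~\ref{sec:dec},
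and the undecidability result is in Section~\ref{sec:undec}.

\section{Related Work}\label{sec:related}
The closest work is~\cite{TV}, from which we take the formulas and their
semantics. That paper and its sequel on minimal bases~\cite{TV2} keep the set
of attributes fixed. Semilattices with an automorphism have also been studied
in universal algebra, where Je\v{z}ek~\cite{Jezek} described the subdirectly
irreducible ones. We know of no earlier result on their isomorphism or
embedding problem.

Semimodules over the tropical semiring $(\Z\cup\{-\infty\},\max,+)$ are
particular semilattices with an automorphism. A finitely generated cone in a
free tropical semimodule is generated by its irreducible elements, so it has an
essentially unique basis~\cite{BSS}, and groups of tropical matrices are
virtually abelian~\cite{IJK,Shitov}. Our treatment of irreducible generators is
the same as in these works and in the classic case. What is new in
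Section~\ref{sec:gen} is the treatment of generators such as $x$
in~\eqref{eq:ex}.

The models of a finite theory form a subshift of finite type which is closed
under intersections. Subshifts closed under lattice and other operations were
studied by Salo and T\"orm\"a~\cite{ST}. A recent preprint~\cite{Conj} gives a
decision procedure for topological conjugacy of mixing subshifts of finite
type. It does not answer our question, because model classes need not be mixing
and a conjugacy need not preserve inclusion. The two notions of symmetry differ
greatly: the self-conjugacies of a nontrivial mixing subshift of finite type
contain a non-abelian free group~\cite{BLR}.

We use several standard algorithmic ideas. Equations whose unknowns are finite
conjunctions were solved by automata in the work of Baader and
Narendran~\cite{BN} on unification, and Lemma~\ref{le:sys} is a variant of that
method. The hardness of entailment in Lemma~\ref{le:enthard} is the usual
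simulation of space-bounded machines by temporal rules,
cf.~\cite{BKRXZ,CI}. We include its proof for completeness.

\section{Preliminaries}\label{sec:prelim}
We recall the notions of~\cite{TV}. For a finite set $Y$ of attributes, put
$\T_Y=\{y^i\mid y\in Y,\ i\in\Z\}$. We call $y^i$ an \emph{atom} at time $i$.
For $M\subseteq\T_Y$, let $M+j=\{y^{i+j}\mid y^i\in M\}$. A \emph{formula} is
an expression $A\imp B$ with finite $A,B\subseteq\T_Y$. In this paper, a
\emph{theory over $Y$} is a finite set of formulas, and $Y$ is a part of its
description. A set $M$ is a \emph{model} of $\Sigma$ if $A+i\subseteq M$
implies $B+i\subseteq M$ for all $A\imp B\in\Sigma$ and $i\in\Z$.

The models form an algebraic closure system $\Mod(\Sigma)$ closed under shifts.
The least model containing $M$ is denoted by $[M]_\Sigma$. We write
$\Sigma\vdash A\imp B$ if $B\subseteq[A]_\Sigma$. By~\cite{TV}, this is both
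semantic entailment and provability. It holds iff a superset of $B$ can be
\emph{derived} from $A$ in finitely many steps, each of which adds $F+i$ for
some $E\imp F\in\Sigma$ such that $E+i$ is already present.

\begin{definition}
  Let $\Sigma$ and $\Gamma$ be theories over $Y$ and $Y'$. A \emph{translation}
  $\tau$ assigns a finite set $\tau(y)\subseteq\T_{Y'}$ to each $y\in Y$. We
  put $\tau(A)=\bigcup\{\tau(y)+i\mid y^i\in A\}$.

  The translation is an \emph{interpretation} of $\Sigma$ in $\Gamma$ if
  $\Gamma\vdash\tau(A)\imp\tau(B)$ for all $A\imp B\in\Sigma$. It is
  \emph{faithful} if, in addition, $\Gamma\vdash\tau(A)\imp\tau(B)$ always
  implies $\Sigma\vdash A\imp B$.

  The theories are \emph{definitionally equivalent} if there are
  interpretations $\tau$ of $\Sigma$ in $\Gamma$ and $\sigma$ of $\Gamma$ in
  $\Sigma$ such that $\Sigma\vdash\{y^0\}\eqv\sigma(\tau(y))$ and
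  $\Gamma\vdash\{z^0\}\eqv\tau(\sigma(z))$ for all $y\in Y$ and $z\in Y'$.
\end{definition}

A \emph{shift semilattice} is a join-semilattice with a least element and an
automorphism, whose $i$th power we write as $a\mapsto a+i$. Homomorphisms
preserve joins, the least element, and shifts. Each theory defines the shift
semilattice
\[
  L_\Sigma=\{[A]_\Sigma\mid A\subseteq\T_Y\text{ is finite}\},\qquad
  [A]_\Sigma\vee[B]_\Sigma=[A\cup B]_\Sigma .
\]
Note that $a\leq b$ means that $b$ entails $a$. We identify an attribute $y$
with $[\{y^0\}]_\Sigma$. The finite subsets of $\T_Y$ form the free shift
semilattice on $Y$. By the description of derivations, $L_\Sigma$ is its
quotient by the relations $A=A\cup B$ for $A\imp B\in\Sigma$. Hence the
$L_\Sigma$ are, up to isomorphism, the finitely presented shift semilattices.

\begin{proposition}\label{pr:dict}
  The homomorphisms $L_\Sigma\to L_\Gamma$ are the maps
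  $[A]_\Sigma\mapsto[\tau(A)]_\Gamma$ for interpretations $\tau$. Such a map is
  injective iff $\tau$ is faithful. Moreover, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $\Sigma$ and $\Gamma$ are definitionally equivalent;
  \item[(ii)] $L_\Sigma$ and $L_\Gamma$ are isomorphic;
  \item[(iii)] some order isomorphism $\Mod(\Sigma)\to\Mod(\Gamma)$ commutes
    with shifts.
  \end{enumerate}
\end{proposition}
\begin{proof}
  An interpretation turns each derivation step into an entailment in $\Gamma$.
  So the map is well defined, and it clearly preserves the operations.
  Conversely, given a homomorphism $\varphi$, choose $\tau(y)$ with
  $[\tau(y)]_\Gamma=\varphi(y)$. A homomorphism of semilattices is injective
  iff it reflects the order, which is faithfulness. Condition (i) now says that
  there are mutually inverse homomorphisms. Finally, $L_\Sigma$ consists of the
  compact elements of the algebraic lattice $\Mod(\Sigma)$, which is recovered
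  as the lattice of ideals of $L_\Sigma$. This gives the equivalence of (ii)
  and (iii).
\end{proof}

\begin{example}\label{ex:main}
  Let $\Sigma$ be given by~\eqref{eq:ex} and let $n\geq1$. Put
  \begin{align*}
    \tau(x)&=\{y^0,\ldots,y^{n-1},x^n\},&\tau(y)&=\{y^0\},&\tau(z)&=\{z^n\},\\
    \sigma(x)&=\{z^{-n},\ldots,z^{-1},x^0\},&\sigma(y)&=\{y^0\},&
    \sigma(z)&=\{z^{-n}\}.
  \end{align*}
  Both translations preserve~\eqref{eq:ex}. Both composites fix $y$ and $z$ and
  send $x$ to $\{y^0,z^0,\ldots,y^{n-1},z^{n-1},x^n\}$, which is equivalent to
  $\{x^0\}$. So $\tau$ induces an automorphism of $L_\Sigma$. Every set
  equivalent to $\tau(x)$ contains $y^0,\ldots,y^{n-1}$.
\end{example}

\section{Generating Sets and Isomorphisms}\label{sec:gen}
Throughout this section, $L$ is a finitely generated shift semilattice. For
$H\subseteq L$, let $\gen{H}$ be the set of finite joins of shifts of members
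of $H$, including the empty join. A finite generating set $G$ is \emph{reduced}
if $g\notin\gen{G\setminus\{g\}}$ for all $g\in G$. We fix such a set $G$.

An element is \emph{irreducible} if it is not a join of finitely many strictly
smaller elements. Every generating set contains a shift of each irreducible
element. We write $a\preceq b$ if $a+i\leq b$ for some $i\in\Z$. This is a
preorder; we denote its equivalence by $\approx$ and its strict part by
$\prec$. We shall use that an element can decrease in only one direction of
time:
\begin{equation}\label{eq:sign}
  a+p<a\ \text{ and }\ a+q\leq a\quad\text{imply}\quad pq\geq0 .
\end{equation}
Indeed, if $pq<0$, then $a=a+|p|q+|q|p\leq a+|q|p\leq a+p<a$.

The first lemma shows that every generator which is not irreducible behaves
like $x$ in~\eqref{eq:ex}.

\begin{lemma}\label{le:rec}
  If $g\in G$ is not irreducible, then there are $p\in\Z$ and
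  $r\in\gen{G\setminus\{g\}}$ such that $g+p<g$ and $g=(g+p)\vee r$.
\end{lemma}
\begin{proof}
  Write $g$ as a join of strictly smaller elements and express these by means
  of $G$. We obtain
  \[
    g=s_1\vee\textstyle\bigvee_{i\in I}(g+i),
  \]
  where $s_1\in\gen{G\setminus\{g\}}$, the set $I$ is finite, and $g+i<g$ for
  all $i\in I$. Since $G$ is reduced, $I\ne\emptyset$. The members of $I$ are
  nonzero and have the same sign by~\eqref{eq:sign}. By substituting the
  equation into itself, we get for every $N\geq1$
  \[
    g=s_N\vee\textstyle\bigvee_{i_1,\ldots,i_N\in I}(g+i_1+\cdots+i_N)
  \]
  with $s_N\in\gen{G\setminus\{g\}}$. Choose $p\in I$ and put $N=|p|\cdot|I|$.
  In each sum $i_1+\cdots+i_N$, some $i$ occurs at least $|p|$ times. Since
  $|p|i=|i|p$, the sum equals $p$ plus a sum of members of $I$. Hence
  $g+i_1+\cdots+i_N\leq g+p<g$, and $r=s_N$ has the required property.
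\end{proof}

We call such a generator $g$ \emph{recursive} and fix $p$ and $r$ for it. By
iteration,
\begin{equation}\label{eq:unfold}
  g=(g+np)\vee r_n\quad\text{for all }n\geq0,\qquad\text{where }
  r_n=\textstyle\bigvee_{0\leq k<n}(r+kp).
\end{equation}
Thus $g$ can be recovered from $r$ and from an arbitrarily remote copy of
itself.

\begin{lemma}\label{le:exch}
  Let $g\in G$ be recursive.
  \begin{enumerate}
  \item[(i)] If $g+q\leq g$, then $g+|q|p\leq g+q$.
  \item[(ii)] If $h\in L$ and $h\approx g$, then $g\in\gen{\{h,r\}}$.
  \item[(iii)] No other member of $G$ and no irreducible element is
    $\approx$-equivalent to $g$.
  \item[(iv)] $r\in\gen{\{h\in G\mid h\prec g\}}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) By~\eqref{eq:sign}, $|q|p=|p|q$. Since $|p|\geq1$, we have
  $g+|p|q\leq g+q$.

  (ii) There are $q$ and $i$ with $g+q\leq h+i\leq g$. By (i)
  and~\eqref{eq:unfold}, $g=(h+i)\vee r_{|q|}$.

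  (iii) For members of $G\setminus\{g\}$, this follows from (ii) because $G$ is
  reduced. Every irreducible element is a shift of such a member.

  (iv) Each $h\in G\setminus\{g\}$ which occurs in an expression for $r$
  satisfies $h\preceq r\leq g$. By (iii), $h\prec g$.
\end{proof}

\begin{definition}
  An element $h\in L$ \emph{matches} $g\in G$ if either $g$ is irreducible and
  $h$ is a shift of $g$, or $g$ is recursive and $h\approx g$.
\end{definition}

\begin{theorem}[generating sets]\label{th:gen}
  A set $H\subseteq L$ generates $L$ iff every $g\in G$ is matched by a member
  of $H$. No element matches two members of $G$. Consequently, every generating
  set has at least $|G|$ elements, and every reduced one has exactly $|G|$.
\end{theorem}
\begin{proof}
  Let $H$ generate $L$ and let $g\in G$. If $g$ is irreducible, $H$ contains
  one of its shifts. Otherwise, write $g$ as a join of shifts of
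  $h_1,\ldots,h_m\in H$ and express each $h_k$ by means of $G$. As $G$ is
  reduced, a shift of $g$ occurs in the expression for some $h_k$. Then
  $g\preceq h_k\preceq g$.

  Conversely, suppose that every $g\in G$ is matched. We show $g\in\gen{H}$ by
  induction along $\prec$ on the finite set $G$. This is clear for irreducible
  $g$. For recursive $g$, Lemma~\ref{le:exch}\,(iv) and the induction
  hypothesis give $r\in\gen{H}$, and Lemma~\ref{le:exch}\,(ii) applies.

  If an element matches distinct $g_1,g_2\in G$, then $g_1\approx g_2$. By
  Lemma~\ref{le:exch}\,(iii), both are irreducible. So they are shifts of each
  other, which is impossible in a reduced set. The last claim follows by
  choosing one matching element for each $g\in G$.
\end{proof}

\begin{corollary}\label{co:red}
  Let $\Sigma$ be a theory over $Y$. Delete, one at a time and in any order,
  attributes which are equivalent under $\Sigma$ to a finite set of atoms over
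  the other remaining attributes. When no more can be deleted, the number of
  remaining attributes is the least number of attributes of a theory
  definitionally equivalent to $\Sigma$.
\end{corollary}
\begin{proof}
  The remaining attributes form a reduced generating set $G$ of $L_\Sigma$. By
  Theorem~\ref{th:gen}, fewer attributes do not suffice. For $y\in Y$, choose a
  finite $\tau(y)\subseteq\T_G$ equivalent to $\{y^0\}$, with $\tau(g)=\{g^0\}$
  for $g\in G$. Then $\tau$ and the inclusion of $G$ in $Y$ form a definitional
  equivalence between $\Sigma$ and the theory
  $\{\tau(A)\imp\tau(B)\mid A\imp B\in\Sigma\}$ over $G$.
\end{proof}

We now turn to isomorphisms. The next lemma says that an endomorphism is the
identity as soon as it fixes the irreducible generators and fixes the recursive
ones approximately. No bound on the error is needed.

\begin{lemma}[rigidity]\label{le:rigid}
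  Let $\chi$ be an endomorphism of $L$. Suppose that for every $g\in G$ there
  is $m\in\Z$ such that
  \[
    g+m\leq g\qquad\text{and}\qquad g+m\leq\chi(g)\leq g-m,
  \]
  where $m=0$ if $g$ is irreducible. Then $\chi$ is the identity.
\end{lemma}
\begin{proof}
  We show $\chi(g)=g$ by induction along $\prec$. Only recursive $g$ need an
  argument. By Lemma~\ref{le:exch}\,(iv) and the induction hypothesis, $\chi$
  fixes $r$. Put $a=\chi(g)$ and $n=|m|$. By~\eqref{eq:unfold} and
  Lemma~\ref{le:exch}\,(i), and by applying $\chi$ to them, we have
  \begin{align*}
    g&=(g+np)\vee r_n,& g+np&\leq g+m,\\
    a&=(a+np)\vee r_n,& a+np&\leq a+m.
  \end{align*}
  In particular, $r_n$ is below both $g$ and $a$. The assumption $g+m\leq a$
  now gives $g\leq a$, and the assumption $a+m\leq g$ gives $a\leq g$.
\end{proof}

\begin{theorem}[isomorphism criterion]\label{th:crit}
  Let $G$ and $G'$ be reduced generating sets of shift semilattices $L$ and
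  $L'$. Homomorphisms $\varphi\colon L\to L'$ and $\psi\colon L'\to L$ are
  mutually inverse iff there are a bijection $g\mapsto g'$ of $G$ onto $G'$ and
  integers $l_g,u_g$ such that, for all $g\in G$,
  \begin{align}
    g'+l_g&\leq\varphi(g)\leq g'+u_g,\label{eq:c1}\\
    g-u_g&\leq\psi(g')\leq g-l_g,\label{eq:c2}
  \end{align}
  and $l_g=u_g$ whenever $g$ or $g'$ is irreducible.
\end{theorem}
\begin{proof}
  If the maps are mutually inverse, then $\varphi(G)$ is a reduced generating
  set of $L'$. By Theorem~\ref{th:gen}, there is a bijection such that
  $\varphi(g)$ matches $g'$. By Lemma~\ref{le:exch}\,(iii), $g$ is irreducible
  iff $g'$ is. The definition of matching gives~\eqref{eq:c1}, with $l_g=u_g$
  in the irreducible case. Applying $\psi$ gives~\eqref{eq:c2}.

  Conversely, put $m=l_g-u_g$. The outer terms of~\eqref{eq:c1}
  and~\eqref{eq:c2} give $g'+m\leq g'$ and $g+m\leq g$. Moreover,
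  \begin{align*}
    g+m&\leq\psi(g')+l_g\leq\psi(\varphi(g))\leq\psi(g')+u_g\leq g-m,\\
    g'+m&\leq\varphi(g)-u_g\leq\varphi(\psi(g'))\leq\varphi(g)-l_g\leq g'-m.
  \end{align*}
  By Lemma~\ref{le:rigid}, both composites are identities.
\end{proof}

The rigidity lemma also restricts the possible symmetries.

\begin{theorem}\label{th:aut}
  The automorphism group of $L$ has a normal subgroup of index at most $|G|!$
  which embeds in a product of $|G|$ cyclic groups. In particular, it is
  finitely generated and virtually abelian.
\end{theorem}
\begin{proof}
  Let $K_g$ be the set of elements matching $g$. By the first part of the
  preceding proof, automorphisms permute the sets $K_g$. Let $\mathcal{N}$ be
  the kernel of this action. For each $g\in G$, we define a subgroup $P_g$ of
  $\Z$ and a homomorphism $\lambda_g\colon\mathcal{N}\to\Z/P_g$.

  If $g$ is irreducible, let $P_g=\{i\mid g+i=g\}$, and let
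  $\lambda_g(\varphi)$ be the class of any $l$ with $\varphi(g)=g+l$. If $g$ is
  recursive, consider the monoid $S_g=\{i\mid g+i\leq g\}$ and put
  $P_g=S_g-S_g$. Choose $l,u$ with $g+l\leq\varphi(g)\leq g+u$, and let
  $\lambda_g(\varphi)$ be the class of $l$. This is well defined, since
  $l-u\in S_g$ for every choice of $l$ and $u$. In both cases, the numbers $l$
  add under composition.

  Suppose that $\lambda_g(\varphi)=0$ for all $g$. Then $\varphi$ fixes the
  irreducible generators. For recursive $g$, we have $l=i_1-i_2$ and
  $u=i_3-i_4$ with $i_1,\ldots,i_4\in S_g$. For $m=i_1+i_4$, the numbers $m$,
  $m-l$, and $m+u$ belong to $S_g$. Hence $g+m\leq g$ and
  $g+m\leq\varphi(g)\leq g-m$. By Lemma~\ref{le:rigid}, $\varphi$ is the
  identity.
\end{proof}

\section{Decidability and Complexity of Equivalence}\label{sec:dec}
The definition of equivalence refers to the composition of two unknown
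translations, and thus to sums $\{i+j\mid i\in X,\ j\in X'\}$ of two unknown
sets of integers. Theorem~\ref{th:crit} removes the composition: the two
translations communicate only through the integers $l_g$ and $u_g$. We show
that the remaining conditions can be checked in a single pass along the time
axis.

\begin{definition}
  Consider unknowns which range over finite subsets of $\Z$. A \emph{term} is a
  finite union of expressions $y^{X+k}=\{y^{i+k}\mid i\in X\}$, where $y$ is an
  attribute, $X$ is an unknown, and $k\in\Z$. A \emph{system} is a finite list
  of conditions of the forms
  \[
    \Delta\vdash P\imp Q,\qquad |X|=1,\qquad X\cap X'=\emptyset,
  \]
  where $P,Q$ are terms and the theory $\Delta$ may differ between conditions.
\end{definition}

Singleton unknowns serve as unknown integers. Solutions are invariant under a
common shift of all unknowns. We may therefore add a singleton unknown $O$,
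assume $O=\{0\}$, and use fixed atoms $y^k$ in terms.

\begin{lemma}\label{le:sys}
  Solvability of systems whose integers are written in unary is decidable in
  polynomial space.
\end{lemma}
\begin{proof}
  By the description of derivations, $\Delta\vdash A\imp B$ holds iff there is
  a finite linearly ordered set $D\supseteq B$ of atoms in which every atom is
  \emph{justified}. This means that it belongs to $A$, or it belongs to $F+i$
  for some $E\imp F\in\Delta$ such that $E+i$ consists of members of $D$ which
  precede it in the order.

  Let $w\geq1$ bound the absolute values of the constants in the terms and the
  differences of time points within each formula. Call $[t-w,t+w]$ the window
  at $t$. Which atoms at time $t$ belong to a term depends only on the unknowns
  in this window. Whether an atom at time $t$ is justified depends only on the
  unknowns, on $D$, and on its order in this window.

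  We claim that the linear order may be replaced by a family of linear orders
  $<_t$, one on the part of $D$ in each window, such that consecutive orders
  agree on their overlap. Indeed, two finite linear orders which agree on their
  common elements have a common linear extension. Suppose that the atoms of $D$
  at times at most $t+w$ have been ordered so as to extend all $<_s$ with
  $s\leq t$. The atoms shared with $<_{t+1}$ lie in the window at $t$, so the
  two orders agree on them and can be merged. Starting to the left of $D$, we
  obtain a linear order on $D$ which extends all $<_t$.

  A nondeterministic machine now moves the window from left to right. It
  guesses the unknowns and, for each entailment condition, a set $D$ and the
  orders $<_t$. At each $t$, it checks that the order agrees with the previous
  one, that the atoms of $Q$ at time $t$ are in $D$, and that those of $D$ are
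  justified. It also checks disjointness and counts, up to two, the elements of
  each unknown. It starts with an empty window, and it may accept at an empty
  window if the singleton conditions are met. Accepting runs correspond to
  solutions with their certificates. Only two consecutive windows are stored,
  so the space is polynomial, and Savitch's theorem finishes the proof.
\end{proof}

\begin{theorem}[upper bound]\label{th:upper}
  Definitional equivalence of finite theories is decidable in polynomial space
  if time points are unary, and in exponential space if they are binary.
\end{theorem}
\begin{proof}
  It suffices to treat the unary case. Let $\Sigma$ and $\Gamma$ be theories
  over $Y$ and $Y'$. All systems below have polynomial size and are solved by
  Lemma~\ref{le:sys}.

  First, we compute reduced generating sets $G\subseteq Y$ and
  $G'\subseteq Y'$ by deleting attributes. For $H\subseteq Y$, let
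  $P_H=\bigcup_{z\in H}z^{X_z}$ with unknowns $X_z$. Then $y\in\gen{H}$ iff the
  system $\Sigma\vdash\{y^0\}\eqv P_H$ is solvable.

  Second, we determine the irreducible generators. We claim that $g\in G$ is
  recursive iff
  \begin{enumerate}
  \item[(a)] there is no $i\ne0$ with $\Sigma\vdash\{g^0\}\eqv\{g^i\}$, and
  \item[(b)] $\Sigma\vdash\{g^0\}\eqv P_G$ has a solution with $0\notin X_g$.
  \end{enumerate}
  For recursive $g$, (a) follows from~\eqref{eq:sign} applied to $q=\pm i$, and
  (b) follows from Lemma~\ref{le:rec}. Conversely, (b) expresses $g$ as a join
  of shifts of generators. None of them equals $g$, by (a) and because $G$ is
  reduced. This proves the claim. Both (a) and (b) are tested by systems, using
  disjointness from $O$. We treat $G'$ in the same way.

  Third, we go through the bijections $g\mapsto g'$ of $G$ onto $G'$ and test
  the condition of Theorem~\ref{th:crit}. The unknown integers occur with
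  opposite signs in~\eqref{eq:c1} and~\eqref{eq:c2}, which a system cannot
  express directly. We therefore reverse time in $\Sigma$. Put
  $M^-=\{y^{-i}\mid y^i\in M\}$ and
  $\Sigma^-=\{A^-\imp B^-\mid A\imp B\in\Sigma\}$. Clearly,
  $\Sigma\vdash A\imp B$ iff $\Sigma^-\vdash A^-\imp B^-$. Describe unknown
  translations $\tau$ and $\sigma$ by
  \[
    \tau(y)=\textstyle\bigcup_{z\in Y'}z^{X_{y,z}},\qquad
    \sigma(z)^-=\textstyle\bigcup_{y\in Y}y^{X'_{z,y}}.
  \]
  For fixed $A$, both $\tau(A)$ and
  $\sigma(A)^-=\bigcup_{z^k\in A}(\sigma(z)^--k)$ are terms. Consider the
  system
  \begin{align*}
    &\Gamma\vdash\tau(A)\imp\tau(B)&&(A\imp B\in\Sigma),\\
    &\Sigma^-\vdash\sigma(A)^-\imp\sigma(B)^-&&(A\imp B\in\Gamma),\\
    &\Gamma\vdash\{(g')^{u_g}\}\imp\tau(g),\quad
     \Gamma\vdash\tau(g)\imp\{(g')^{l_g}\}&&(g\in G),\\
    &\Sigma^-\vdash\{g^{l_g}\}\imp\sigma(g')^-,\quad
     \Sigma^-\vdash\sigma(g')^-\imp\{g^{u_g}\}&&(g\in G).
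  \end{align*}
  Here $l_g$ and $u_g$ are singleton unknowns, and we use the same unknown for
  both if $g$ or $g'$ is irreducible. The first two lines say that $\tau$ and
  $\sigma$ are interpretations. The third line is~\eqref{eq:c1}, and the fourth
  is~\eqref{eq:c2} with time reversed. By Proposition~\ref{pr:dict} and
  Theorem~\ref{th:crit}, the theories are definitionally equivalent iff the
  system is solvable for some bijection.
\end{proof}

\begin{remark}\label{rem:epi}
  The existence of a surjective homomorphism $L_\Sigma\to L_\Gamma$ is
  decidable within the same bounds. By Theorem~\ref{th:gen}, it suffices to
  choose for each $g'\in G'$ an attribute of $Y$ whose image is to match $g'$,
  and to use the first and third lines of the system.
\end{remark}

For the lower bound, we reduce entailment to definitional equivalence.

\begin{lemma}\label{le:reduce}
  Let $\Sigma$ and $A\imp B$ be over $Y$ and let $z\notin Y$. Consider the
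  theory $\Gamma=\Sigma\cup\{\{z^0\}\imp A,\ A\cup B\imp\{z^0\}\}$ over
  $Y\cup\{z\}$. Then $\Sigma\vdash A\imp B$ iff $\Sigma$ and $\Gamma$ are
  definitionally equivalent.
\end{lemma}
\begin{proof}
  Let $\iota\colon L_\Sigma\to L_\Gamma$ be induced by the inclusion of
  attributes. Let $\rho\colon L_\Gamma\to L_\Sigma$ be induced by the
  interpretation which fixes $Y$ and sends $z$ to $A$. Then $\rho\iota$ is the
  identity and $\iota\rho(c)\leq c$ for all $c$. If $\Sigma\vdash A\imp B$,
  then $\Gamma\vdash\{z^0\}\eqv A$, so $\iota\rho$ is the identity as well.

  Suppose that $\Sigma\nvdash A\imp B$. We have
  \[
    [A]_\Gamma=[A]_\Sigma\cup\{z^i\mid(A\cup B)+i\subseteq[A]_\Sigma\},\qquad
    [\{z^0\}]_\Gamma=[A]_\Gamma\cup\{z^0\},
  \]
  and $z^0\notin[A]_\Gamma$. Every element strictly below $z$ is thus below
  $[A]_\Gamma<z$, so $z$ is irreducible. It is not in the image of $\iota$,
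  because $\iota\rho(z)\ne z$. On the other hand, $\iota$ preserves
  irreducibility: if $\iota(a)=\bigvee_kc_k$ with all $c_k<\iota(a)$, then
  $a=\bigvee_k\rho(c_k)$, and $\rho(c_k)<a$ since $\iota\rho(c_k)\leq c_k$.
  Hence $L_\Gamma$ has more irreducible elements up to shifts than $L_\Sigma$.
  Both numbers are finite, so the two are not isomorphic.
\end{proof}

We need an encoding of computations, which will be used again in the next
section. Consider a deterministic Turing machine with cells $1,2,\ldots$ which
never moves off the tape and whose halting configurations repeat forever. A
\emph{cell symbol} is a tape symbol, a \emph{head symbol} (a state together
with a tape symbol), or the separator $\$$. There is a function $\delta$ which
computes the next content of a cell from the contents of the cell and its two
neighbours, with $\delta(\cdot,\$,\cdot)=\$$. For $N\geq3$ greater than the
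length of the input, the \emph{history of width $N$} is the sequence
$\gamma_0\gamma_1\cdots$ in which $\gamma_0=\gamma_N=\$$, the word
$\gamma_1\cdots\gamma_{N-1}$ is the initial content of the first $N-1$ cells,
and
\begin{equation}\label{eq:hist}
  \gamma_{j+N}=\delta(\gamma_{j-1},\gamma_j,\gamma_{j+1})\qquad(j\geq1).
\end{equation}
It lists the successive configurations up to and including the first one, if
any, in which the head is on cell $N-1$.

\begin{lemma}\label{le:enthard}
  Entailment is PSPACE-hard for unary time points and EXPSPACE-hard for binary
  time points.
\end{lemma}
\begin{proof}
  Let a machine use at most $2^n$ cells on an input of length $\ell\geq1$, and
  put $N=\ell+2^n+1$. As attributes take the cell symbols and
  $e,d_1,\ldots,d_n$, and let $d_0$ be the blank. Let $\Sigma$ consist of
  \[
    \{\alpha^{-1},\beta^0,\gamma^1\}\imp\{\delta(\alpha,\beta,\gamma)^N\},
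    \qquad\{d_{j+1}^0\}\imp\{d_j^0,d_j^{2^j}\},\qquad\{e^0\}\imp\{e^{-1}\}
  \]
  for all cell symbols $\alpha,\beta,\gamma$ and $0\leq j<n$, together with
  $\{\alpha^0\}\imp\{e^0\}$ for accepting head symbols $\alpha$. Put
  $A=\{\gamma_0^0,\ldots,\gamma_\ell^\ell,d_n^{\ell+1},\$^N\}$. The atoms over
  cell symbols in $[A]_\Sigma$ are exactly $\gamma_j^j$ for $j\geq0$. So the
  machine accepts iff $\Sigma\vdash A\imp\{e^0\}$. The construction takes
  polynomial time in binary if $n$ is polynomial in $\ell$, and in unary if
  $n=O(\log\ell)$.
\end{proof}

Theorem~\ref{th:upper} and Lemmas~\ref{le:reduce} and~\ref{le:enthard} give the
main result.

\begin{theorem}\label{th:main}
  Definitional equivalence of finite theories, that is, the isomorphism problem
  for finitely presented shift semilattices, is EXPSPACE-complete for binary
  time points and PSPACE-complete for unary time points. \qed
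\end{theorem}

\section{Undecidability of Faithful Interpretability}\label{sec:undec}
An interpretation which is not surjective can send an attribute to two copies
of itself at an arbitrary distance $n$. The target theory can then compare a
sequence with its own shift by $n$. We first isolate the undecidable problem
behind such comparisons.

For a word $x_0\cdots x_{m-1}$ over $\{a,b\}$ and $1\leq n\leq m$, its
\emph{$n$-fold} is the word
\[
  x_0\cdots x_{n-1}\ \#\ (x_n,x_0)(x_{n+1},x_1)\cdots(x_{m-1},x_{m-1-n}).
\]
All finite automata in this section accept only words of the shape
$\{a,b\}^+\,\#\,(\{a,b\}\times\{a,b\})^*$. We say that an automaton
\emph{omits} $n$ if it accepts no $n$-fold.

\begin{lemma}\label{le:fold}
  It is undecidable whether a finite automaton omits some $n\geq1$.
\end{lemma}
\begin{proof}
  We reduce halting on the empty input. By making the machine mark one more
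  cell after each original step, we may assume that it either halts or visits
  every cell. Then it halts iff, for some $N\geq3$, the history of width $N$
  contains no head symbol immediately followed by $\$$.

  Encode the cell symbols by words over $\{a,b\}$ of a common length $k$. We
  construct an automaton which accepts the $n$-fold of a word in exactly two
  cases. The first is that $n$ is not of the form $kN$ with $N\geq3$. The
  second is that $n=kN$ and the word encodes a prefix $\gamma_0\cdots\gamma_t$
  of the history of width $N$ and one further symbol, where $t\geq N$ and the
  prefix contains a head symbol immediately followed by $\$$.

  A finite automaton can check this. Before $\#$, it counts modulo $k$ and
  verifies the initial configuration. After $\#$, it checks $\gamma_N=\$$, and
  the second components repeat the symbols which occurred $N$ places earlier.
  So each instance of~\eqref{eq:hist} is a condition on three consecutive
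  blocks of length $k$. The automaton omits some $n$ iff the machine halts.
\end{proof}

We now define the theories. For brevity, we leave out braces and commas in
formulas. The set $Y_0$ consists of the \emph{letters} $a,b,s$, an attribute
$r$, and twelve \emph{flags}
\[
  (h_1,\ldots,h_6)=(\hat a,\hat b,\hat s,f,\bar f,e)
  \qquad\text{and}\qquad k_1,\ldots,k_6 .
\]
Let $\Theta$ consist of the following formulas, for all flags $h$, all letters
$x$, and all applicable $i$:
\begin{gather}
  h^0\imp h^{-1}h^1,\qquad h_i^0\imp k_i^0,\qquad k_{i+1}^0\imp k_i^0,
  \label{eq:t1}\\
  x^0\imp\hat x^0,\qquad a^0b^0s^0\imp f^0,\label{eq:t2}\\
  a^0b^0\imp e^0,\qquad s^0\imp r^1,\qquad r^0\imp r^1,\qquad r^0s^0\imp e^0.
  \label{eq:t3}
\end{gather}
A flag holds either at all times or never. By~\eqref{eq:t3}, the error flag $e$
holds if $a$ and $b$ occur together or if $s$ occurs twice. Our fixed theory
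over $Y_0$ is
\[
  \Sigma_0=\Theta\cup\{a^0b^0s^0\imp\bar f^0\}.
\]

For an automaton $\A$ with initial state $q_0$, we add as attributes the
\emph{barred letters} $\bar a,\bar b,\bar s$, an attribute $\bar r$, and the
states of $\A$. The theory $\Sigma_\A$ consists of $\Theta$, of
\begin{gather}
  \bar x^0\imp\hat x^0\ \ (x\text{ a letter}),\qquad
  \bar a^0\bar b^0\bar s^0\imp\bar f^0,\label{eq:a1}\\
  \bar s^0\imp\bar r^0,\qquad\bar r^0\imp\bar r^1,\qquad\bar r^0s^0\imp e^0,
  \label{eq:a2}\\
  s^0\imp q_0^0,\qquad q^0\imp e^0\ \ (q\text{ accepting}),\label{eq:a3}
\end{gather}
and, for each transition from $q$ to $\tilde q$ labelled by $x$, $\#$, or
$(x,z)$, respectively, of
\begin{equation}\label{eq:a4}
  q^0x^0\imp\tilde q^1,\qquad q^0\bar s^0\imp\tilde q^0,\qquad
  q^0x^0\bar z^0\imp\tilde q^1 .
\end{equation}
Letters and barred letters occur in no consequent, so they are never derived.

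\begin{lemma}\label{le:yes}
  If $\A$ omits some $n\geq1$, then $\Sigma_0$ has a faithful interpretation in
  $\Sigma_\A$.
\end{lemma}
\begin{proof}
  Put $\tau(x)=\{x^0,\bar x^n\}$ for letters $x$, and $\tau(y)=\{y^0\}$ for the
  other $y\in Y_0$. We have $\tau(A)\cap\T_{Y_0}=A$, and $\tau$ does not change
  the consequents of $\Sigma_0$. So it preserves the formulas of $\Theta$. It
  preserves the remaining formula of $\Sigma_0$ by~\eqref{eq:a1}
  and~\eqref{eq:t1}. Thus $\tau$ is an interpretation.

  Let $A\subseteq\T_{Y_0}$ be finite and put $M=[A]_{\Sigma_0}$. As
  $B\subseteq\tau(B)$ for all $B$, faithfulness follows once we show that every
  atom over $Y_0$ derived from $\tau(A)$ in $\Sigma_\A$ belongs to $M$. We use
  induction on the derivation. Steps using $\Theta$ stay in $M$. So do steps
  using~\eqref{eq:a1}, because $\bar x^i$ is present only if $x^{i-n}\in A$.
  The only other atoms over $Y_0$ which can be produced are those of $e$,
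  by~\eqref{eq:a2} or~\eqref{eq:a3}. It remains to exclude these steps when
  $e^0\notin M$.

  In that case, $A$ contains at most one of $a^i,b^i$ for each $i$, and at most
  one occurrence of $s$. If $s$ does not occur, neither $\bar r$ nor any state
  is derived. Otherwise, shift $A$ so that $s^0\in A$. Then $\bar r^i$ is
  derived only for $i\geq n$, so~\eqref{eq:a2} does not produce $e$. A
  derivation of an accepting state would trace an accepting run of $\A$
  starting at time $0$. The run reads $\#$ at time $n$, the only time at which
  $\bar s$ is present. So it reads a word
  \[
    x_0\cdots x_{n-1}\ \#\ (x_n,z_n)\cdots(x_{m-1},z_{m-1})
  \]
  with $x_i^i\in A$ and $z_i^{i-n}\in A$. Since $a$ and $b$ never occur
  together in $A$, we get $z_i=x_{i-n}$. The word is an accepted $n$-fold,
  which is a contradiction.
\end{proof}

\begin{lemma}\label{le:no}
  If $\Sigma_0$ has a faithful interpretation in $\Sigma_\A$, then $\A$ omits
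  some $n\geq1$.
\end{lemma}
\begin{proof}
  Let $\tau$ be such an interpretation and $\varphi$ the induced embedding. We
  first show that $\varphi$ fixes the flags. In both theories, an atom which is
  not a flag is derived only from a premise containing a non-flag atom at the
  same or an earlier time. So the times of the non-flag atoms in the closure of
  a finite set are bounded from below. An element $c$ with $c+1=c$ therefore
  consists of flags only.

  By~\eqref{eq:t1}, such elements correspond, in both theories, to the
  down-sets of the same order on the flags, generated by $k_1<\cdots<k_6$ and
  $k_i<h_i$. The embedding $\varphi$ restricts to an injective join-preserving
  map of this finite lattice to itself, hence to an automorphism. It comes from
  an automorphism of the ordered set of flags. That set has only the identity
  automorphism, because $h_i$ is the only maximal element with exactly $i$
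  elements strictly below it, and the other elements form a chain. Thus
  $\varphi$ fixes the flags. By faithfulness, for every flag $h$ and finite
  $A\subseteq\T_{Y_0}$,
  \begin{equation}\label{eq:flags}
    \Sigma_\A\vdash\tau(A)\imp h^0\quad\text{iff}\quad
    \Sigma_0\vdash A\imp h^0 .
  \end{equation}

  Let $x$ be a letter. Among $h_1,\ldots,h_6$, the atom $x^0$ entails only
  $\hat x$ in $\Sigma_0$. By~\eqref{eq:flags}, $\tau(x)$ contains no atom of
  $f$ or $\bar f$, and no letter or barred letter other than $x$ and $\bar x$.
  But $\tau(a)\cup\tau(b)\cup\tau(s)$ entails both $f$ and $\bar f$. The first
  atoms of these flags can be derived only by the second formulas
  in~\eqref{eq:t2} and~\eqref{eq:a1}. Hence there are $i,j\in\Z$ such that
  \[
    \{x^i,\bar x^j\}\subseteq\tau(x)\qquad\text{for all three letters }x.
  \]
  Put $n=j-i$. If $n\leq0$, then $\tau(s)$ entails $e$ by~\eqref{eq:a2},
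  contrary to~\eqref{eq:flags}. So $n\geq1$.

  Suppose that $\A$ accepts the $n$-fold of $x_0\cdots x_{m-1}$, and put
  $A=\{s^0\}\cup\{x_t^t\mid0\leq t<m\}$. Using~\eqref{eq:a3} and~\eqref{eq:a4},
  we can follow the accepting run in $\tau(A)$ from time $i$ and derive $e$.
  However, $A$ does not entail $e$ in $\Sigma_0$. This
  contradicts~\eqref{eq:flags}, so $\A$ omits $n$.
\end{proof}

The theory $\Sigma_\A$ is computable from $\A$. Lemmas~\ref{le:fold},
\ref{le:yes}, and~\ref{le:no} therefore yield the following.

\begin{theorem}\label{th:undec}
  It is undecidable whether the fixed theory $\Sigma_0$ has a faithful
  interpretation in a given finite theory. Equivalently, it is undecidable
  whether $L_{\Sigma_0}$ embeds in a given finitely presented shift
  semilattice. \qed
\end{theorem}

\section{Conclusion}
For finite theories of temporal attribute implications, the existence of an
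isomorphism or of a surjective homomorphism between the associated semilattices
is decidable, while the existence of an embedding is not. The isomorphism
problem has the same complexity as entailment. The positive results come from a
temporal form of attribute reduction: each indispensable attribute is either
irreducible and unique up to a shift, or recursive and unique up to mutual
entailment of shifts. We leave two questions open. One is whether isomorphism
of the lattices of models remains decidable when it is not required to commute
with shifts. The other is the isomorphism problem for semilattices with several
non-commuting automorphisms, to which the proof of Lemma~\ref{le:rec} does not
extend.

\end{document}
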